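# Exact encoding of binary neural codes in threshold-linear networks: capacity, obstructions and place fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold-linear network stores binary patterns as its permitted sets. Curto, Degeratu and Itskov described the permitted sets of symmetric networks using distance geometry, and asked whether every simplicial complex can be stored without spurious states. We show that the answer is no, and we measure how far exact encoding reaches. A layered form of their Encoding Rule exactly encodes on the order of $n^2$ random patterns of fixed size on $n$ neurons, whereas their universal synaptic strengths produce spurious states at order $n$. The order $n^2$ is optimal among all networks, symmetric or not. We also prove a Sylvester–Gallai theorem for permitted sets, which gives a code with seven maximal patterns on seven neurons that no symmetric network encodes exactly. No finite list of obstructions suffices. Finally, we describe the permitted sets of a class of asymmetric inhibitory networks. These encode codes that no symmetric network can, and they exactly encode every planar place field code whose fields are translates of one bounded convex set.

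**Contents.** 1 Introduction · 2 Background · 3 Results · 4 Proofs · 5 Discussion · 6 Appendix

## 1 Introduction

A recurrent network that is wired to store a list of activity patterns usually stores other patterns too. These spurious states have been part of the theory of associative memory since the Hopfield model [13]. When can they be avoided altogether? For threshold-linear networks the question has a precise form, because the stored patterns, or *permitted sets*, correspond to the stable principal submatrices of a single matrix [12, 7].

Xie, Hahnloser and Seung [18] showed that uniform lateral inhibition stores the cliques of a graph. Curto, Degeratu and Itskov [8] allowed the synapses to have heterogeneous strengths $S$. Their main theorem identifies the permitted sets as the cliques on which $S$ is geometrically balanced, and they proved that every code stored exactly by a symmetric network arises in this way. They found a suitable $S$ for clique complexes, their skeleta, and real-representable matroids. They left open whether one always exists, what the obstructions could be, whether asymmetric networks can encode every simplicial complex, and whether non-representable matroids can be encoded [8, Section 3.4, Remark 5].

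In this article we strengthen their classification in three ways. First, we show that exact encodings can be superimposed by placing them on separate scales (Theorem 3). This leads to our main result, Theorem 4: the number of random patterns of fixed size that can be encoded exactly has order $n^2$. Second, we find an explicit obstruction for symmetric networks, already present on seven neurons (Theorem 5). Third, we prove an asymmetric counterpart of their main theorem (Theorem 6). It reaches codes outside the symmetric class, and it makes the near-exact encoding of planar place field codes in [8] exact when the fields are translates of one another (Theorems 7 and 8).

The closest other work concerns different questions. The capacity studied in [18] tolerates some spurious states, and [9] studies the fixed points selected by a constant input. Boege, Selover and Zubkov [3] showed by counting that most admissible sign patterns of principal minors do not come from a symmetric matrix. Our upper bounds are counting arguments in the same spirit, based on Warren's theorem. We know of no earlier answer to the questions above.

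Section 2 fixes notation and recalls the results of [7, 8]. Section 3 states our results, and Section 4 proves them. Section 5 discusses what remains open, and the Appendix states the standard facts (A1)–(A5) used in the proofs.

## 2 Background

### 2.1 Binary neural codes

A *pattern* is a subset of $[n]=\{1,\dots,n\}$, and a *code* $\mathcal C$ is a set of patterns. A code is a *simplicial complex* if it contains all singletons and is closed under taking subsets. The complex *generated* by some patterns is the smallest one containing them. The *co-firing graph* $G(\mathcal C)$ joins two neurons if they lie in a common pattern. We write $X(G)$ for the complex of cliques of a graph $G$.

Given nonempty convex open sets $U_1,\dots,U_n\subset\mathbb R^d$, the associated *$d$-dimensional place field code* is their nerve, $\{\sigma:\bigcap_{i\in\sigma}U_i\ne\emptyset\}$.

### 2.2 Permitted sets of threshold-linear networks

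A *network* $W$ has dynamics
$$\dot x=-Dx+[Wx+b]_+,$$
where $D$ is a positive diagonal matrix and $-D+W$ has negative diagonal. A pattern is *permitted* if it is the support of an asymptotically stable fixed point for some input $b$. The set of permitted patterns is $\mathcal P(W)$. The network *encodes $\mathcal C$ exactly* if $\mathcal P(W)=\mathcal C$.

**Theorem 1** ([7, Theorem 1.2]). *A pattern $\sigma$ is permitted if and only if the principal submatrix $(-D+W)_\sigma$ is stable, that is, all its eigenvalues have negative real part.*

For symmetric $W$, this says that $M_\sigma$ is positive definite, where $M=D-W$. After a diagonal congruence we may then assume that $M$ has unit diagonal.

### 2.3 The Encoding Rule

A *strength matrix* $S$ is symmetric and nonnegative, with zero diagonal. Given $\mathcal C$, $S$ and $\varepsilon>0$, the Encoding Rule of [8] builds a symmetric network with $D=I$ and $W_{ii}=0$. It sets $W_{ij}=-1+\varepsilon S_{ij}$ on the edges of $G(\mathcal C)$, and $W_{ij}<-1$ on the other pairs.

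Let $\operatorname{geom}(S)$ consist of those $\sigma$ for which $S_\sigma$ is the matrix of squared distances of affinely independent Euclidean points. The subcomplex $\operatorname{geom}_\varepsilon(S)$ requires in addition that their circumradius $\rho$ satisfy $2\varepsilon\rho^2<1$. The two complexes agree for small $\varepsilon$.

**Theorem 2** ([8, Theorems 2 and 3]). *The Encoding Rule gives*
$$\mathcal P(W)=\operatorname{geom}_\varepsilon(S)\cap X(G(\mathcal C)).$$
*A code is exactly encoded by some symmetric network if and only if it is exactly encoded by the Encoding Rule for some $S$ and $\varepsilon$.*

We call $\mathcal C$ *geometric* if $\mathcal C=\operatorname{geom}(S)\cap X(G(\mathcal C))$ for some $S$. A geometric code is exactly encoded by the Encoding Rule for all small $\varepsilon$.

## 3 Results

### 3.1 A layered Encoding Rule

*Question 1: Can several codes be stored in one network without creating new spurious states?*

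The difficulty is that edges from different codes combine into new cliques. These can all be eliminated by separating scales.

**Theorem 3.** *Let $\mathcal C_1,\dots,\mathcal C_r$ be codes on $[n]$ with pairwise edge-disjoint co-firing graphs $G_1,\dots,G_r$. Let $S^{(t)}$ be a strength matrix taking distinct positive values on the edges of $G_t$. Put $S_{ij}=\lambda^tS^{(t)}_{ij}$ for $(ij)\in G_t$, and $S_{ij}=0$ on all other pairs. For large $\lambda$ and then small $\varepsilon$, the Encoding Rule applied to $\bigcup_t\mathcal C_t$ gives*
$$\mathcal P(W)=\bigcup_{t=1}^r\Big(\operatorname{geom}(S^{(t)})\cap X(G_t)\Big).$$
*Moreover, every union of geometric codes with pairwise edge-disjoint co-firing graphs is geometric.*

To apply this, consider a list of patterns, each of size at least two. Its *overlap graph* joins two patterns when they share at least two neurons. A connected collection $T$ of patterns has *defect*
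$$2+\sum_{\sigma\in T}(|\sigma|-2)-\Big|\bigcup_{\sigma\in T}\sigma\Big|\ \ge 0.$$

**Proposition 1.** *If every component of the overlap graph has defect at most one, then the patterns generate a geometric code.*

In particular, this applies to any list of patterns that pairwise share at most one neuron.

### 3.2 Main result

*Question 2: How many random patterns can be encoded exactly?*

Let $\mathcal C(n,k,m)$ be the complex generated by $m$ independent, uniformly random $k$-subsets of $[n]$, where $3\le k\le n$. "With high probability" refers to the limit $n\to\infty$.

**Theorem 4.**

*(a) For all $n,k,m$, the code $\mathcal C(n,k,m)$ is geometric, and hence exactly encoded by the Encoding Rule, with probability at least $1-100\,(mk^4/n^2)^2$.*

*(b) Fix $k$ and $\alpha,\eta>0$, and let $m\ge\alpha n^2$. With high probability, every network, symmetric or not, that permits all $m$ patterns has at least*
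$$n^{\,k-(k-2)/\alpha-\eta}$$
*permitted sets of size $k$. In particular, if $\alpha>1$ and $m=\lceil\alpha n^2\rceil$, all but a vanishing fraction of these are spurious.*

*(c) If $k=o(n)$ and $m=\lceil200\,n^2/k^2\rceil$, then with high probability no network encodes $\mathcal C(n,k,m)$ exactly.*

Define the *exact capacity* as the least $m$ at which the probability of exact encodability falls below $1/2$. For fixed $k$, Theorem 4 places it between $n^2/(15k^4)$ and $(1+o(1))n^2$. This holds whether we allow only the Encoding Rule or all networks.

For comparison, the uniform weights of [18] and the universal strength matrices of [8] permit every triangle of the co-firing graph. For fixed $k$ and $3\le m\le n^2$, the expected number of such triangles lying in no pattern has order $(m/n)^3$. Spurious states therefore enter those networks when $m$ has order $n$.

The two sides of Theorem 4 also rule out any description of the encodable codes by finitely many forbidden restrictions.

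**Corollary 1.** *For every $r$ there is a simplicial complex, with patterns of size at most three, that no network encodes exactly, although its restriction to any set of at most $r$ neurons is geometric.*

### 3.3 Binary neural codes that cannot be encoded exactly

*Question 3: What does an explicit obstruction look like?*

A *linear space* on $[n]$, $n\ge3$, is a family of proper subsets, called *lines*, such that any two neurons lie on exactly one line. A triple is *collinear* if it lies on a line.

**Theorem 5.** *Consider a linear space in which every line has at least three neurons. Any symmetric network that permits all non-collinear triples also permits some collinear triple.*

When $D-W$ is the Gram matrix of homogeneous coordinates of points in the real plane, this is the Sylvester–Gallai theorem. Here $D-W$ may have any rank and signature. The proof is modelled on the classical minimal-triangle proofs of that theorem, and on Chen's proof [5] of the metric version conjectured by Chvátal [6].

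### 3.4 An example

The seven cyclic shifts of $1101000$ are the lines of the Fano plane. Any two share one neuron, so they generate a geometric code by Proposition 1.

Now take their complements, the seven cyclic shifts of
$$0010111.$$
None contains a line, since any two lines meet. Any two share exactly two neurons, so together they contain $28$ distinct triples. These are all of the $35-7$ non-collinear triples. By Theorem 5, a symmetric network that stores these seven patterns also stores a line, which is a spurious state. The complex they generate is therefore not of the form in Theorem 2, for any $S$ and $\varepsilon$.

**Remark (matroid complexes).** Theorem 5 also shows that no symmetric network exactly encodes the independent sets of a finite projective plane. Representability, however, is not necessary for exact encoding.

**Proposition 2.** *Let $\mathcal I$ be the complex of independent subsets of a list of nonzero real vectors, and let $\gamma$ be a circuit (a minimal dependent set). Then $\mathcal I\cup\{\gamma\}$ is exactly encoded by a symmetric network.*

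Taking $\gamma$ to be a line of the Pappus configuration gives the non-Pappus matroid, which is representable over no field [14].

### 3.5 A directed rule

*Question 4: Does asymmetry allow more codes to be encoded exactly?*

Let real numbers $w_{ij}$ be given for $i\ne j$. A *cycle* is a sequence of distinct neurons $i_1,\dots,i_\ell$ with $\ell\ge2$. Its *weight* is $w_{i_1i_2}+\dots+w_{i_\ell i_1}$.

**Theorem 6.** *Put $D=I$, $W_{ii}=0$, and $W_{ij}=-n\lambda^{w_{ij}}$ for $i\ne j$. For all large $\lambda$,*
$$\mathcal P(W)=\{\sigma:\text{every cycle in }\sigma\text{ has negative weight}\}.$$

We call this the *directed rule*. Its networks are purely inhibitory, so their firing rates remain bounded.

### 3.6 Encoding place field codes exactly

One-dimensional place field codes are clique complexes, and so are exactly encodable. In two dimensions, [8] obtained near-exact encodings, with spurious states arising from three fields that meet pairwise but have no common point. For translates, the directed rule removes all of these.

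**Theorem 7.** *Let $U_i=c_i+U$ be translates of a nonempty bounded convex open set $U\subset\mathbb R^2$. Their place field code is exactly encoded by the directed rule with*
$$w_{ij}=\inf_{p\in U_i\cap U_j}\det(c_i-c_j,\;p),$$
*except that $w_{ij}=0$ if $U_i\cap U_j=\emptyset$, and $w_{ij}=-1$ if $c_i=c_j$.*

For overlapping disks of radius $\rho$ whose centers are at distance $d_{ij}>0$, the formula reads
$$w_{ij}=\det(c_i,c_j)-d_{ij}\sqrt{\rho^2-d_{ij}^2/4}.$$

For fields of arbitrary convex shape there are obstructions.

**Theorem 8.**

*(a) There is a two-dimensional place field code that is exactly encoded by the directed rule, but by no symmetric network.*

*(b) For every $d\ge3$ there is a $d$-dimensional place field code that no network encodes exactly.*

## 4 Proofs

### 4.1 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* By Theorem 2, for small $\varepsilon$ the permitted sets are the cliques of $\bigcup_tG_t$ that lie in $\operatorname{geom}(S)$. A clique of a single $G_t$ lies in $\operatorname{geom}(S)$ exactly when it lies in $\operatorname{geom}(S^{(t)})$. Any other clique has two adjacent edges in different layers, and so contains a triangle meeting more than one layer. It suffices to show that such a triangle, with side lengths $\sqrt{S_{ij}}$, violates the triangle inequality.

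Consider the numbers $(S^{(t)}_{ij})^{1/2}$ for $(ij)\in G_t$. Let $b$ be an upper bound for them. Let $a>0$ be a lower bound for them and for the gaps between any two in the same layer. Take $\sqrt\lambda>2b/a$, and let $t$ be the highest layer in the triangle. Sides in lower layers have length less than $\lambda^{t/2}a/2$. If one side is in layer $t$, it exceeds the sum of the other two. If two sides are in layer $t$, their difference exceeds the third. This proves the formula.

For the last assertion, we show that a geometric code $\mathcal C=\operatorname{geom}(S)\cap X(G(\mathcal C))$ has a representation with distinct positive values on its edges. The values are positive because each edge lies in $\operatorname{geom}(S)$. Subtract a small $\eta>0$ from each of them. For $x$ supported on a clique, with $\sum_ix_i=0$, this increases $x^TSx$ by $\eta\|x\|^2$. By (A1), the form remains negative definite on the zero-sum vectors of each codeword, and it now takes a strictly positive value on a zero-sum vector of every other clique. Both conditions are open, so a further small perturbation makes the edge values distinct. ∎

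*Proof of Proposition 1.* Different components have edge-disjoint co-firing graphs. By Theorem 3 we may therefore assume that there is one component. Order its patterns $\sigma_1,\dots,\sigma_t$ so that each pattern after the first contains a chosen pair of neurons from an earlier one, its *parent*. Let $\mathcal C$ be the complex they generate.

We unfold $\mathcal C$ into a complex $\Gamma$. Start with a copy of $\sigma_1$. Attach a copy of each later $\sigma_a$ along the chosen pair in the copy of its parent, using $|\sigma_a|-2$ new vertices. No step adds an edge between old vertices, and at each step a clique containing a new vertex lies in the new simplex. Hence $\Gamma$ is a clique complex.

The natural map from $\Gamma$ to $\mathcal C$ is injective on each simplex. The number of vertices of $\Gamma$ exceeds $|\bigcup_a\sigma_a|$ by the defect. If the defect is zero, $\mathcal C$ is a clique complex, and $S=11^T-I$ works.

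If the defect is one, the map identifies exactly two vertices $u,v$, which are nonadjacent, to a neuron $z$. Let $A$ consist of the neighbors of $u$ that are not neighbors of $v$, and define $B$ symmetrically. A clique of $G(\mathcal C)$ avoiding $z$ is in $\mathcal C$. A clique $\tau\cup\{z\}$ is in $\mathcal C$ exactly when $\tau$ lies in the neighborhood of $u$ or in that of $v$. Thus $\mathcal C$ consists of the cliques that miss at least one of $\{z\}$, $A$ and $B$.

Let $R$ be the set of all remaining neurons. For $i\ne j$ put
$$S_{ij}=\begin{cases}1&\text{within }A,\text{ within }B,\text{ or within }R,\\ 5&\text{between }z\text{ and }A\cup B,\\ 21&\text{between }A\text{ and }B,\\ 9&\text{between }R\text{ and its complement.}\end{cases}$$
Since $\sqrt{21}>2\sqrt5$, no set meeting all of $\{z\},A,B$ lies in $\operatorname{geom}(S)$. Suppose $\sigma$ misses one of them. Then $S_\sigma-(11^T-I)$ is the squared distance matrix of points placed, with repetitions, at the vertices of a triangle with squared sides $(4,8,8)$ or $(20,8,8)$. By (A1), $x^TS_\sigma x\le-\|x\|^2$ for zero-sum $x$, and so $\sigma\in\operatorname{geom}(S)$. ∎

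### 4.2 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4(a).* Put $\mu=mk^4/n^2$. We may assume $0<\mu<1/10$, which implies $k\le n/2$. By Proposition 1, it suffices to bound the probability that some connected collection has defect at least two.

Choose $t\ge2$ indices and a spanning tree on them, in $\binom mt t^{t-2}$ ways. Root the tree at its least index, and expose the patterns so that each follows its parent. For each non-root pattern, specify two positions in the sorted parent, in $\binom k2$ ways. Whatever has been exposed so far, the pattern contains the corresponding pair with probability
$$\frac{k(k-1)}{n(n-1)}\le\frac{k^2}{n^2}.$$

Condition on all these containments, and reveal the other $k-2$ neurons of each non-root pattern one at a time, in random order. The defect is the number of steps that reveal a neuron already seen. There are fewer than $tk$ steps, and each is such a repetition with conditional probability at most $tk/(n-k)\le2tk/n$. Two repetitions therefore occur with probability at most
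$$\binom{tk}2\Big(\frac{2tk}n\Big)^2\le\frac{2t^4k^4}{n^2}.$$
Using $\binom mt\le(em/t)^t$, the failure probability is at most
$$\sum_{t\ge2}\binom mt t^{t-2}\Big(\frac{k^4}{2n^2}\Big)^{t-1}\frac{2t^4k^4}{n^2}\le\sum_{t\ge2}4t^2\Big(\frac{e\mu}2\Big)^t\le100\mu^2.\qquad∎$$

*Proof of Theorem 4(b).* By Theorem 1 and (A2), the family of permitted $k$-sets is determined by the signs of $k\binom nk$ polynomials of degree at most $k^2$ in the $n^2$ entries of $-D+W$. By (A3), for large $n$ the number of such families is at most
$$Z_k=\left(\frac{8ek^3\binom nk}{n^2}\right)^{n^2}=n^{(k-2+o(1))n^2}.\tag{1}$$
A fixed family with fewer than $n^{k-(k-2)/\alpha-\eta}$ members contains all $m$ patterns with probability at most
$$\big(n^{-(k-2)/\alpha-\eta+o(1)}\big)^{\alpha n^2}.$$
Multiplying by $Z_k$ gives $n^{(-\alpha\eta+o(1))n^2}$, which tends to zero. For the last assertion, note that $k-(k-2)/\alpha>2$ when $\alpha>1$, and take $\eta$ small. ∎

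*Proof of Theorem 4(c).* Fix a set $Y$ of $N=\lfloor n/k\rfloor$ neurons, so that $N\to\infty$. A random pattern meets $Y$ in exactly three neurons with probability at least
$$\binom k3\frac{N(N-1)(N-2)}{n^3}\Big(1-\frac N{n-k}\Big)^{k-3}\ge\frac{1-o(1)}{27e}>\frac1{75}$$
for large $n$. With high probability, at least $2N^2$ patterns do so. Given which patterns these are, their intersections with $Y$ are independent uniform triples.

Apply (b) to networks on $Y$, with triples as patterns, $\alpha=2$ and $\eta=0.1$. With high probability, any network permitting all of $\mathcal C(n,k,m)$ permits at least $N^{2.4}$ triples in $Y$. But the expected number of triples of the code in $Y$ is at most
$$m\binom k3(N/n)^3\le m/6=O(N^2).$$
Markov's inequality completes the proof. ∎

*Proof of Corollary 1.* Take $k=3$ and $m=2n^2$. Call a collection of $t$ patterns *bad* if $1\le t\le r$ and its union has at most $t$ neurons. The expected number of bad collections is at most
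$$\sum_{t\le r}m^tn^t\left(\binom t3\Big/\binom n3\right)^t=O_r(1).$$
So with high probability at most $n$ patterns belong to bad collections. Delete them, and let $\mathcal C$ be generated by the rest.

The restriction of $\mathcal C$ to at most $r$ neurons is generated by some surviving triples, together with pairs lying in none of those triples. Each such pair is a component of defect zero. A component of $t$ triples on $v$ neurons has $v\ge t+1$, since otherwise any $v$ of its triples would be bad. Its defect $2+t-v$ is thus at most one. By Proposition 1, the restriction is geometric.

If at most $n$ patterns were deleted and $\mathcal C=\mathcal P(W)$, then $W$ permits at most $m$ triples, and these include at least $m-n$ of the sampled patterns. By (1), the probability that such a network exists is at most
$$Z_3\,2^m\left(m\Big/\binom n3\right)^{m-n}=n^{(-1+o(1))n^2}.$$
Hence $\mathcal C$ has both required properties with high probability. ∎

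### 4.3 Proofs of Theorem 5 and Proposition 2

Let $M$ be symmetric with unit diagonal and $|M_{ij}|<1$ for $i\ne j$. Attach to each pair $ij$ two *arcs* $(ij,s)$, $s=\pm1$, of lengths $\ell(ij,s)=\arccos(sM_{ij})$. Then
$$\ell(ij,1)+\ell(ij,-1)=\pi.\tag{2}$$
An *odd triangle* on a triple is a choice of one arc on each of its three pairs, with product of signs $-1$. Its *excess* is its total length minus $\pi$. The next lemma restates a known description of $3\times3$ correlation matrices; see [2].

**Lemma 1.** *For a triple $\sigma$, the matrix $M_\sigma$ is positive definite if and only if all four odd triangles on $\sigma$ have positive excess.*

*Proof.* Write the off-diagonal entries as $\cos\alpha,\cos\beta,\cos\gamma$, with angles in $(0,\pi)$. The smaller principal minors are positive, and
$$\det M_\sigma=\big(\cos(\alpha-\beta)-\cos\gamma\big)\big(\cos\gamma-\cos(\alpha+\beta)\big).$$
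This is positive exactly when $|\alpha-\beta|<\gamma<\min(\alpha+\beta,\,2\pi-\alpha-\beta)$. By (2), these are the four stated inequalities. ∎

*Proof of Theorem 5.* Suppose that the permitted triples are exactly the non-collinear ones, and normalize $M=D-W$ to have unit diagonal. Every pair lies in a non-collinear triple, so $|M_{ij}|<1$ for $i\ne j$.

Call an arc $(ac,s)$ *long* if there are a third neuron $d$ on the line $ac$ and signs $s_1,s_2$ such that
$$s_1s_2=s,\qquad\ell(ad,s_1)+\ell(dc,s_2)\le\ell(ac,s).\tag{3}$$
Every pair $ac$ carries a long arc. Indeed, choose a third neuron $d$ on its line. By Lemma 1, some odd triangle $(ad,s_1),(dc,s_2),(ac,s_3)$ has total length at most $\pi$. By (2), the arc $(ac,-s_3)$ is long.

Among all odd triangles that lie on a non-collinear triple and contain a long arc, choose one of least excess. Write it as
$$T=\{(ab,u),(bc,v),(ac,s)\},$$
where $(ac,s)$ satisfies (3). Since $b$ is not on the line through $a,c,d$, the triples $abd$ and $bcd$ are non-collinear. Consider
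$$T_1=\{(ab,u),(ad,s_1),(bd,-us_1)\},\qquad T_2=\{(bc,v),(dc,s_2),(bd,us_1)\}.$$
Both are odd, because $uvs_1s_2=uvs=-1$. They use opposite arcs on $bd$, so (2) and (3) give
$$\operatorname{excess}(T_1)+\operatorname{excess}(T_2)\le\operatorname{excess}(T).$$
Both terms on the left are positive by Lemma 1. Hence each is strictly smaller than the excess of $T$. But one of the two arcs on $bd$ is long, so $T_1$ or $T_2$ contradicts the choice of $T$. ∎

*Proof of Proposition 2.* Let $B$ be the Gram matrix of the vectors. For each circuit $\beta$, choose a unit vector $x_\beta\in\ker B$ with support $\beta$. Write $x=x_\gamma$, let $h$ be the indicator vector of $[n]\setminus\gamma$, and put
$$H=xx^T-I+\eta(xh^T+hx^T).$$
For $\beta\ne\gamma$ we have $|x^Tx_\beta|<1$. We can therefore fix $\eta>0$ so that $x_\beta^THx_\beta<0$ for all such $\beta$. Also $Hx=\eta h$.

Let $M=B+tH$, with $t>0$ so small that $M_\sigma$ is positive definite for all $\sigma\in\mathcal I$. For each circuit $\beta\ne\gamma$, the matrix $M_\beta$ has a negative eigenvalue. Since $Mx=t\eta h$, the matrix $M_\gamma$ is singular. Its proper principal submatrices are positive definite, so it is positive semidefinite by interlacing. For $i\notin\gamma$ we have $x^TMx=0$ but $(Mx)_i\ne0$, so $M_{\gamma\cup\{i\}}$ has a negative eigenvalue.

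Every set outside $\mathcal I\cup\{\gamma\}$ either contains another circuit or properly contains $\gamma$. Hence, for small $\delta>0$, the positive definite principal submatrices of $M+\delta I$ are exactly those indexed by $\mathcal I\cup\{\gamma\}$. Take $D-W=M+\delta I$. ∎

### 4.4 Proofs of Theorems 6, 7 and 8

The first proof uses the familiar relation between cycles and the spectral radius of large entrywise powers of a nonnegative matrix; compare [10].

*Proof of Theorem 6.* Suppose all cycles in $\sigma$ have negative weight. Each principal minor of $W_\sigma$ is a signed sum of products over disjoint cycles, so it tends to zero as $\lambda\to\infty$. All eigenvalues of $W_\sigma$ then tend to zero, and $-I+W_\sigma$ is stable for large $\lambda$.

Suppose instead that $\sigma$ contains a cycle of length $\ell$ and nonnegative weight, and let $\lambda\ge1$. The matrix $-W_\sigma$ is nonnegative, and its $\ell$th power has a diagonal entry at least $n^\ell$. Its spectral radius $\rho$ is therefore at least $n$. By the Perron–Frobenius theorem, $-\rho$ is an eigenvalue of $W_\sigma$. As $W_\sigma$ has trace zero, another eigenvalue has real part at least $\rho/(n-1)>1$. Thus $-I+W_\sigma$ is unstable. There are finitely many $\sigma$, so Theorem 1 completes the proof. ∎

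*Proof of Theorem 7.* Suppose the fields indexed by $\sigma$ have a common point $p$. They are open, so $w_{ij}<\det(c_i-c_j,p)$ for distinct $i,j\in\sigma$. The right-hand sides sum to zero around any cycle. Hence $\sigma$ is permitted by Theorem 6.

Suppose they have no common point. If two are disjoint, they give a cycle of weight zero. Otherwise, by (A4), three of them, say $U_1,U_2,U_3$, meet pairwise but have no common point. Their centers are then distinct. We show that one of the two cycles through these three neurons has nonnegative weight.

The open convex set $U_1\times U_2\times U_3$ misses the diagonal subspace of $(\mathbb R^2)^3$. By separation, there are linear functionals $f_1,f_2,f_3$ such that
$$f_1+f_2+f_3=0,\qquad f_1(p_1)+f_2(p_2)+f_3(p_3)<0\quad\text{for all }p_i\in U_i.\tag{4}$$
They are not all multiples of one nonzero functional $f$. If they were, the pairwise intersecting intervals $f(U_i)$ would share a value, contradicting (4). Hence
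$$f_1\wedge f_2=f_2\wedge f_3=f_3\wedge f_1=\kappa\det$$
with $\kappa\ne0$. Exchanging two labels if necessary, assume $\kappa>0$.

Put $s_i=\sup_{U_i}f_i$. Then $s_1+s_2+s_3\le0$, and $f_i<s_i$ on $U_i$. If $\{i,j,l\}=\{1,2,3\}$ and $p\in U_j\cap U_l$, then
$$f_i(p)>-s_j-s_l\ge s_i.$$
So $\sup_{U_j}f_i>\sup_{U_i}f_i$. Since the fields are translates, this means that
$$f_i(c_j)>f_i(c_i)\qquad(j\ne i).\tag{5}$$

Choose a point $o$ with $f_1(o)=s_1$ and $f_2(o)=s_2$, so that also $f_3(o)\ge s_3$. Let $(i,j)$ be one of $(1,2),(2,3),(3,1)$, and let $p_{ij}\in U_i\cap U_j$. Put $v=c_i-c_j$ and $q=p_{ij}-o$. Then $f_i(v)<0<f_j(v)$ by (5), while $f_i(q)<0$ and $f_j(q)<0$. Therefore
$$\kappa\det(v,q)=f_i(v)f_j(q)-f_j(v)f_i(q)>0.$$
When we add the three inequalities, the terms involving $o$ cancel. This leaves
$$\det(c_1-c_2,p_{12})+\det(c_2-c_3,p_{23})+\det(c_3-c_1,p_{31})>0.$$
Taking infima gives $w_{12}+w_{23}+w_{31}\ge0$, so $\sigma$ is not permitted. ∎

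*Proof of Theorem 8.* (a) Let $V=[N]$ with $N=4p$. Consider systems of intervals $[a_i,b_i]$, $i\in V$, with integer endpoints $1\le a_i\le b_i\le p$, and with $a_i=b_i=i$ for $i\le p$. Let $Q$ be the set of all such systems. Then $|Q|\ge(p^2/2)^{3p}$. Their intersection graphs are distinct, since each interval is determined by which of the first $p$ it meets. Apply (A5) to their nerves to obtain a two-dimensional place field code $\mathcal C$ on $V\sqcup Q$.

Suppose a symmetric network encodes $\mathcal C$ exactly, and normalize $M$ to have unit diagonal. All pairs in $V$ are permitted. Thus intervals $i$ and $j$ meet in the system $q$ if and only if $\det M_{\{i,j,q\}}>0$. With $M_V$ fixed, these determinants are $\binom N2$ quadratic polynomials in the $N$ numbers $M_{qi}$, and the polynomials do not depend on $q$. By (A3),
$$(p^2/2)^{3p}\le|Q|\le(8eN)^N=(32ep)^{4p},$$
which is false for large $p$.

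For the directed rule, let $[a_i^q,b_i^q]$ be the intervals of the system $q$. For distinct $i,j\in V$ and distinct $q,q'\in Q$, put
$$w_{ij}=-\tfrac14,\qquad w_{qi}=a_i^q-\tfrac14,\qquad w_{iq}=-b_i^q-\tfrac14,\qquad w_{qq'}=0.$$
A codeword contains at most one $q$, and in that case its intervals in the system $q$ have a common point $y$. Set $\varphi_q=y$ and $\varphi_i=0$ for $i\in V$. Then $w_{uv}<\varphi_u-\varphi_v$ throughout the codeword, so all its cycles are negative.

A non-codeword contains either two elements of $Q$, or a triple $q,i,j$ with $a_i^q\ge b_j^q+1$. The first gives a cycle of weight zero. The second gives a cycle of weight $a_i^q-b_j^q-3/4>0$. Theorem 6 now shows that $\mathcal C$ is encoded exactly.

(b) Let $V=[N]$ with $N=2p$, and fix a convex $p$-gon. Consider systems of $N$ planar convex sets in which the first $p$ are the vertices of the polygon, and each of the others is the convex hull of a nonempty set of vertices. There are $(2^p-1)^p$ such systems, and their intersection graphs are distinct. By (A5) they give a three-dimensional place field code on $V\sqcup Q$.

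In any network encoding this code exactly, fix the block of $-D+W$ on $V$. By (A2), the graph of the system $q$ is determined by the signs of $3\binom N2$ fixed polynomials of bounded degree, evaluated at the remaining $2N+1$ entries of $(-D+W)_{V\cup\{q\}}$. By (A3), at most $2^{O(p\log p)}$ graphs occur. This is a contradiction for large $p$. For $d>3$, take the product of each field with an open cube. ∎

## 5 Discussion

The geometric criterion of [8] can fail on seven neurons, but it holds for random codes with quadratically many patterns of fixed size. Removing symmetry enlarges the class of exactly encodable simplicial complexes, while the order of the exact capacity stays the same.

Our constructions have a cost. Their weights are tuned to the code, and they can range over many orders of magnitude. We have not determined what is possible with a bounded range of weights.

Three other questions remain open. We do not know whether seven is the least number of neurons in an obstruction for symmetric networks. For growing $k$, Theorem 4 leaves a gap between the orders $n^2/k^4$ and $n^2/k^2$. Finally, Theorem 7 does not cover disks of unequal radii, which were used in the simulations of [8].

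## 6 Appendix: standard facts

**(A1) Schoenberg's criterion** [16]. A symmetric matrix $S$ with zero diagonal is a Euclidean squared distance matrix if and only if $x^TSx\le0$ whenever $\sum_ix_i=0$. The points are affinely independent if and only if the inequality is strict for all such $x\ne0$.

**(A2) The Routh–Hurwitz criterion** [11, Chapter XV]. A real $k\times k$ matrix is stable if and only if the $k$ Hurwitz determinants of its monic characteristic polynomial are positive. These are polynomials of degree at most $k(k+1)/2\le k^2$ in its entries.

**(A3) Warren's bound** [17], with zero signs allowed [15, 1]. If $s\ge N$, then $s$ real polynomials of degree at most $g$ in $N$ variables take at most $(8egs/N)^N$ sign patterns in $\{-,0,+\}^s$.

**(A4) Helly's theorem.** If finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point.

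**(A5) The Bukh–Jeffs construction** [4, Proposition 4]. Let $V$ and $Q$ be disjoint finite sets. For each $q\in Q$, let $\Delta_q$ be the nerve of compact convex sets in $\mathbb R^{d-1}$ indexed by $V$. Then
$$2^V\cup\{\sigma\cup\{q\}:q\in Q,\ \sigma\in\Delta_q\}$$
is the nerve of compact convex sets in $\mathbb R^d$. Replacing these sets by sufficiently small open neighborhoods preserves the nerve, so it is a $d$-dimensional place field code.
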